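# THE VALUE OF TRIAL RESULTS IN SELECTING A SEQUENCE OF CANDIDATE DRUGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charalambous and Gittins (2008) found optimal policies for selecting candidate drugs without using the results of clinical trials. We determine how far those results can improve the expected reward. Suppose that, given an achievable target, lead series are good independently, each with probability at least $c$. Suppose also that each success multiplies the value of later successes by $\lambda$, and that a trial reports only success or failure. We prove that ignoring the results loses at most a fraction $\lambda(1-c)/(1-c+c\lambda)$ of the optimal reward. This holds for every nonincreasing discount function and every constraint on the searches which does not involve trial results, and it is best possible over that class. For the discounted model of Charalambous and Gittins we find the exact worst-case loss, and show that unequal lead series do not increase it. The bounds allow any delay in reporting; the extremal examples use immediate reporting.

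*Keywords:* Pharmaceutical research; value of information; adaptivity gap; multi-armed bandit

2020 Mathematics Subject Classification: Primary 90B36; Secondary 90C40

## 1. Introduction

A pharmaceutical research project produces a sequence of candidate drugs, or *development compounds* (DCs). Each belongs to a family of related molecules called a *lead series* (LS). A series may have a hidden defect which causes all its members to fail, so a clinical trial of one DC carries information about others. A planner needs to know how much is lost by scheduling the research without that information.

Charalambous and Gittins [2] solved two scheduling problems derived from a model of Yu and Gittins [11]. In their undiscounted Model 2, the DCs should be spread evenly over the available LS. In their discounted Model 3, there is an optimal *cyclic* policy, which takes the same number of DCs from each LS and never returns to it. Qu and Gittins [7] later studied forwards induction policies for candidate drug selection. The policies of [2] make no use of trial results, and that paper ends by proposing a Bayesian treatment in which they would.

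The ratio of the optimal rewards with and without such observations is known as an *adaptivity gap*. For monotone submodular rewards, independent outcomes, and prefix-closed constraints, Bradac *et al.* [1] showed that the worst gap is 2, building on Gupta *et al.* [5]. Here the outcomes are dependent, and the gap can be arbitrarily large. Tang [9] allowed dependence, but his bound for such constraints is never below 2. It also becomes infinite when one history can make an item arbitrarily less promising than another history does, as a long run of failures does here.

In this paper we obtain sharp bounds in terms of two parameters of [2]: the probability $c$ that an LS is good, and the diminishing returns factor $\lambda$. When trials report only success or failure, the fraction of the optimal reward lost by ignoring them is at most

$$\ell=\frac{\lambda(1-c)}{1-c+c\lambda}. \tag{1}$$

This is best possible in a class which contains Models 2 and 3 and allows general discounting and constraints (Theorem 1). For Model 3 itself, the largest loss over the remaining parameters, with immediate reporting, is exactly

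$$g=\max_{k\ge1}\ \max_{0<\beta<1}g_k(\beta),\qquad g_k(\beta)=\frac{(1-c)\lambda^k\beta\,[1-\lambda\beta-(1-\lambda)\beta^k]}{c\lambda^k(1-\lambda\beta)+(1-c)(1-\beta)}, \tag{2}$$

where $k$ is an integer (Theorem 2). Thus, trial results can multiply the reward of the best cyclic policy by $1/(1-g)$, and by no more. We know of no earlier sharp bound for these models.

## 2. Aims

We keep the numbering of the models in [2] and add two more. Section 3 derives expressions for the expected reward with and without trial results. Section 4 proves the two bounds and constructs the extremal examples. Section 5 discusses their scope. Throughout, $c,\lambda\in(0,1)$ are fixed.

**Model 4.** There are finitely or countably many LS, $S_1,S_2,\dots$, and one search is made at a time.

- The target is achievable with probability $b>0$. If it is not, every DC fails. If it is, the LS are good independently, $S_j$ with probability $c_j\in[c,1)$.
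- The $i$th search of $S_j$ takes time $t_{ij}>0$. The first search finds a DC with probability $p_j$, independently of everything else. If it does, so does every later search of $S_j$. Otherwise $S_j$ is exhausted.
- DCs from bad LS fail. Given that $S_j$ is good, its $i$th DC, $C_{ij}$, succeeds with probability $\alpha_{ij}$, independently of the others.
- A successful DC found at time $t$, and preceded by $n$ successful DCs, earns $V\lambda^nw(t)$. Here $V>0$, and $w$ is nonincreasing with values in $[0,1]$.
- The *search record* lists the searches made so far and whether each found a DC. The set of searches permitted next may depend on this record in any way. Stopping is always permitted.

**Model 5.** This is Model 4 with $w(t)=e^{-\gamma t}$, $\gamma>0$, with no constraint on the searches, and with $\alpha_{ij}=\alpha_j\in(0,1]$ for all $i$ and $t_{ij}=t_{2j}$ for $i\ge2$.

Model 3 is the case of Model 5 with infinitely many identical LS, where $c_j=c$, $\alpha_j=\alpha$, $p_j=p\in(0,1)$, and $t_{1j}=t_1>t_2=t_{2j}$. Model 2 is the case of Model 4 with finitely many LS, $c_j=c$, $\alpha_{ij}=\alpha$, $p_j=1$, unit search times, no constraint, and $w$ the indicator function of an interval $[0,n]$.

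We compare two classes of policies, both of which may be randomized.

- A *blind* policy observes only the search record. These are the policies of [2].
- An *informed* policy also learns whether each DC is successful as soon as it is found.

Write $R(\pi)$ for the expected reward of a policy $\pi$. Let $R$ and $R^*$ be its suprema over blind and informed policies, respectively. When $R^*>0$, the *loss* is $1-R/R^*$.

A policy which receives results late, and perhaps waits for them, can be imitated by an informed policy which omits the waiting. Upper bounds on $R^*$ therefore apply whatever the delay.

Call a policy *finite* if it is deterministic and makes a bounded number of searches. Randomized policies are mixtures of deterministic ones, and rewards are nonnegative. Hence both suprema may be taken over finite policies.

## 3. The values of blind and informed policies

### 3.1. Assumptions and notation

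No policy earns anything if the target is unachievable. We therefore condition throughout on its being achievable, and we take $V=1-\lambda$. Neither step changes the loss.

*3.1.1. Constants.*

- $\mu=1-\lambda$, $\ \delta=(1-c)/c$, and $\phi=1-c+c\lambda$.
- $\omega(y)=cy/(1-c+cy)$ and $\hat c=\omega(\lambda)$. Thus, $\ell=\lambda(1-\hat c)$.

*3.1.2. Quantities attached to an LS.* For $i\ge0$, with empty products equal to 1, we define the following.

- $x_{ij}=\prod_{l\le i}(1-\alpha_{lj})$ and $y_{ij}=\prod_{l\le i}(1-\mu\alpha_{lj})$. Note that $x_{ij}\le y_{ij}$ and $0<y_{ij}\le1$.
- $\phi_{ij}=1-c_j+c_jy_{ij}$.
- $\omega_{ij}=c_jy_{ij}/\phi_{ij}$. Note that $\omega_{ij}\ge\omega(y_{ij})$.

*3.1.3. Quantities attached to a history.*

- $T_n$: the time at which the $n$th search ends.
- $N_n$: the number of successful DCs from the first $n$ searches.
- An LS is *confirmed* once it has produced a successful DC.

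### 3.2. Evaluation of expected rewards

Given a finite sequence of searches and numbers $h_n\in[0,1]$, put

$$F(h)=\sum_nF_n(h),\qquad F_n(h)=w(T_n)\,h_n\prod_{l<n}(1-h_l).$$

Summation by parts expresses $F(h)$ as a nonnegative combination of the quantities $1-\prod_{l\le n}(1-h_l)$. Hence $F$ is nondecreasing in each $h_n$.

If the $n$th search finds no DC, let $\bar h_n=0$. If it finds $C_{ij}$, let

$$\bar h_n=1-\frac{\phi_{ij}}{\phi_{i-1,j}}=\mu\alpha_{ij}\omega_{i-1,j}.$$

The first lemma is a product form of Theorem 2 of [2].

**Lemma 1.** *A blind policy which makes a bounded number of searches has expected reward $\mathrm E[F(\bar h)]$.*

*Proof.* Given the search record, the trial outcomes have their prior distribution. If $N$ counts the successes among the first $i$ DCs of $S_j$, then $\mathrm E[\lambda^N]=\phi_{ij}$. Since the LS are independent, the conditional expectation of $\lambda^{N_n}$ is $\prod_{l\le n}(1-\bar h_l)$. The $n$th search earns $w(T_n)(\lambda^{N_{n-1}}-\lambda^{N_n})$, and the result follows. ∎

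Now fix a finite informed policy. If its $n$th search finds $C_{ij}$, the conditional probability that this DC succeeds is

$$s_n=\begin{cases}\alpha_{ij}&\text{if }S_j\text{ is already confirmed},\\[4pt] \alpha_{ij}\dfrac{c_jx_{i-1,j}}{1-c_j+c_jx_{i-1,j}}&\text{otherwise}.\end{cases} \tag{3}$$

Put $s_n=0$ if no DC is found, and let $h_n=\mu s_n$. Define a new law $\mathrm Q$ on the histories of the policy. Under $\mathrm Q$, searches find DCs with their true probabilities, but a DC found by the $n$th search succeeds with conditional probability $\lambda s_n/(1-h_n)$.

**Lemma 2.** *Let $A$ be an event determined by the history before the $n$th search and by whether that search finds a DC. The expected reward earned by the $n$th search on $A$ is $\mathrm E_{\mathrm Q}[F_n(h)\mathbf 1_A]$.*

*Proof.* The $\mathrm Q$-probability that the DC fails is $(1-s_n)/(1-h_n)$. By induction, every history $H$ of $n-1$ searches therefore satisfies

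$$\mathrm P(H)\,\lambda^{N_{n-1}}=\mathrm Q(H)\prod_{l<n}(1-h_l).$$

Given $H$, the next search finds a DC with the same probability under both laws. If it does, its expected reward is $w(T_n)\lambda^{N_{n-1}}h_n$. Summing over the histories in $A$ proves the lemma. ∎

## 4. Worst-case losses

### 4.1. Model 4 (general discounting and constraints)

*4.1.1. Background.* We turn an informed policy into a blind one by running it on invented trial results, an idea taken from [5] and [1]. Those papers draw the invented outcomes from the true distribution, whereas we draw them from $\mathrm Q$. We will see that this preserves the reward from the first success in each LS, and a controlled fraction of the reward from later successes.

*4.1.2. Derivation of the bound.* Fix a finite informed policy $\pi$. We need some further notation.

- $A_{ij}$: the event that $\pi$ finds $C_{ij}$ and that it is the first successful DC from $S_j$.
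- $W_{ij}=\mathrm E[w(T_n)\lambda^{N_{n-1}}\mathbf 1_{A_{ij}}]$, where $n$ is the search which finds $C_{ij}$.
- $Y_{ij}$: the expected reward earned on $A_{ij}$ by the DCs of $S_j$ which follow $C_{ij}$.

Since $w$ is nonincreasing and $\mu(\lambda+\lambda^2+\cdots)=\lambda$, we have

$$R(\pi)=\sum_{i,j}(\mu W_{ij}+Y_{ij}),\qquad 0\le Y_{ij}\le\lambda W_{ij}. \tag{4}$$

**Lemma 3.** *There is a blind policy $\pi'$ for which*

$$R(\pi')\ge\sum_{i,j}(\mu W_{ij}+\omega_{ij}Y_{ij}).$$

*Proof.* Let $\pi'$ follow $\pi$, using the real results of the searches and inventing trial results with the probabilities which define $\mathrm Q$. This policy is blind. It obeys the constraints because they involve only the search record. The history which it supplies to $\pi$ has law $\mathrm Q$, so Lemma 1 gives $R(\pi')=\mathrm E_{\mathrm Q}[F(\bar h)]$.

Fix such a history and put $h'_n=\min(h_n,\bar h_n)$. Then $F(\bar h)\ge F(h')$, and $1-h'_n\ge1-h_n$ for every $n$. There are two cases for the $n$th search.

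*Case 1: the LS is not yet confirmed.* By (3) and the inequality $x_{i-1,j}\le y_{i-1,j}$, we have $h_n\le\bar h_n$. Thus $h'_n=h_n$ and $F_n(h')\ge F_n(h)$.

*Case 2: the search finds $C_{kj}$, and $S_j$ was confirmed by $C_{ij}$, $i<k$.* Now $h_n=\mu\alpha_{kj}$ and $h'_n=\omega_{k-1,j}h_n$. Also,

$$\frac{1-h'_n}{1-h_n}=\frac{\phi_{kj}/\phi_{k-1,j}}{y_{kj}/y_{k-1,j}}=\frac{\omega_{k-1,j}}{\omega_{kj}}.$$

The corresponding identity holds for the searches which found $C_{i+1,j},\dots,C_{k-1,j}$. For every other earlier search the ratio is at least 1. Hence

$$F_n(h')\ge\omega_{k-1,j}\Bigg(\prod_{l=i+1}^{k-1}\frac{\omega_{l-1,j}}{\omega_{lj}}\Bigg)F_n(h)=\omega_{ij}F_n(h).$$

By Lemma 2, the terms $F_n(h)$ in Case 1 have total $\mathrm Q$-expectation $\sum_{i,j}\mu W_{ij}$. Those in Case 2 with given $i$ and $j$ have total $\mathrm Q$-expectation $Y_{ij}$. The lemma follows. ∎

The factor $\omega_{ij}$ can be very small if the first success comes late. The next lemma shows that early successes compensate for this.

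**Lemma 4.** *For each $j$, we have $\sum_iW_{ij}(\omega(y_{ij})-\hat c)\ge0$.*

*Proof.* We omit the subscript $j$ from doubly indexed quantities. Imagine that all outcomes are drawn in advance. The first successful DC in $S_j$ is the $i$th with probability $c_jx_{i-1}\alpha_i$. This event is independent of the other LS and of the results of the searches. On this event, until it finds $C_{ij}$, the policy behaves as it would if $S_j$ were bad. Thus

$$W_i=c_jx_{i-1}\alpha_iu_i,\qquad u_i=\mathrm E[w(T_n)\lambda^{N_{n-1}}\mathbf 1\{C_{ij}\text{ is found}\}\mid S_j\text{ is bad}],$$

where $n$ is again the search which finds $C_{ij}$. The random variable inside this expectation is nonincreasing in $i$ along every history. Hence $(u_i)$ is nonincreasing, and it is eventually 0. By summation by parts, it is enough to prove that, for every $k$,

$$\sum_{i\le k}x_{i-1}\alpha_i(\omega(y_i)-\hat c)\ge0. \tag{5}$$

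We have

$$x_{i-1}\alpha_i=x_{i-1}-x_i,\qquad \frac{\lambda x_{i-1}\alpha_i}{y_i}=\frac{x_{i-1}}{y_{i-1}}-\frac{x_i}{y_i}.$$

The weights $x_{i-1}\alpha_i$, $i\le k$, therefore sum to $1-x_k$, which we may assume to be positive, and

$$\sum_{i\le k}\frac{x_{i-1}\alpha_i}{y_i}=\frac{1-x_k/y_k}{\lambda}\le\frac{1-x_k}{\lambda}.$$

So the weighted mean of $1/y_i$ is at most $1/\lambda$. The function $z\mapsto\omega(1/z)=1/(1+\delta z)$ is convex and decreasing. By Jensen's inequality, the weighted mean of $\omega(y_i)$ is at least $\omega(\lambda)=\hat c$, which proves (5). ∎

The matching example is a project which must eventually commit itself to a single LS.

**Lemma 5.** *There are instances of Model 4 whose losses have limit inferior at least $\ell$.*

*Proof.* Take infinitely many LS with $c_j=c$, $p_j=1$, and $\alpha_{ij}=1$. Let $w(t)=e^{-t}$. First searches take time $t_1$, where $e^{-t_1}=\sigma=\lambda/\phi<1$, and later searches take time $t_2$. Impose the constraint that, once an LS has been searched twice, all further searches must be of that LS.

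Consider a finite blind policy which starts $n\ge1$ LS and then stops or commits to one of them. Ignoring the discounting after the commitment, its reward is at most

$$\sum_{i=1}^n\sigma^i\phi^{i-1}c\mu+\sigma^n\phi^{n-1}c\lambda=\sigma c\Big(\mu\sum_{i=1}^n\lambda^{i-1}+\lambda^n\Big)=\sigma c.$$

Thus $R\le\sigma c$. The informed policy which starts new LS until a DC succeeds, and then commits to that LS, earns

$$\frac{\sigma c}{1-\sigma(1-c)}\cdot\frac{\mu}{1-\lambda e^{-t_2}}.$$

Since $\sigma(1-c)=\ell$, this tends to $\sigma c/(1-\ell)$ as $t_2\to0$. ∎

*4.1.3. Sharp bound.*

**Theorem 1.** *In every instance of Model 4, $R\ge(1-\ell)R^*$, with $\ell$ given by (1). Equivalently,*

$$R^*\le\bigg[1+\Big(\frac{c}{1-c}+\frac{1-\lambda}{\lambda}\Big)^{-1}\bigg]R.$$

*For each $c$ and $\lambda$, no smaller constant is valid for all instances of Model 4.*

*Proof.* Since $\phi\ge\lambda$, we have $1-\ell\ge c\ge\omega(y_{ij})$. Let $\pi$ be a finite informed policy. Using Lemma 3, then (4), and finally Lemma 4, we obtain

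$$\begin{aligned}
R(\pi')-(1-\ell)R(\pi)&\ge\sum_{i,j}\big[\ell\mu W_{ij}-(1-\ell-\omega(y_{ij}))Y_{ij}\big]\\
&\ge\sum_{i,j}W_{ij}\big[\ell\mu-\lambda(1-\ell-\omega(y_{ij}))\big]\\
&=\lambda\sum_{i,j}W_{ij}(\omega(y_{ij})-\hat c)\ \ge\ 0.
\end{aligned}$$

Taking the supremum over $\pi$ gives the bound. Lemma 5 shows that it is sharp. ∎

For small $\ell$, nearly the same loss occurs with two LS, a deadline, and no constraint. Let $n\ge2$, $c_j=c$, and $\alpha_{ij}=1$, and let $w$ be the indicator function of $[0,n+\frac12]$. Give $S_1$ unit search times and $p_1=1$. For $S_2$, let $p_2=\lambda/\phi$, let the first search take time $n-1$, and let later searches take time $1/(2n)$.

A blind policy earns at most $c$ from $S_1$ alone. If it completes a search of $S_2$ by the deadline, it has time for at most one DC from $S_1$, and earns at most $1-\phi(1-p_2c)=c$. An informed policy can take one DC from $S_1$, stay there if it succeeds, and otherwise move to $S_2$. This earns at least $c(1+\ell)(1-\lambda^n)$. Hence $\liminf_{n\to\infty}R^*/R\ge1+\ell$, compared with the upper bound $1/(1-\ell)$.

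### 4.2. Models 3 and 5 (exponential discounting)

*4.2.1. Background.* Model 5 is a bandit problem with multiplicative rewards, of the kind studied by Nash [6] and Denardo *et al.* [4]. For both classes of policies the expected reward has the form

$$\mathrm E\Big[\sum_nr_n\prod_{l<n}d_l\Big].$$

Suppose that the $n$th search takes time $t$, and let $X$ indicate whether it produces a successful DC. For informed policies we take $(r_n,d_n)=e^{-\gamma t}(\mu X,\lambda^X)$. For blind policies, Lemma 1 allows us to take $(r_n,d_n)=e^{-\gamma t}(\bar h_n,1-\bar h_n)$. In each case $r_n+d_n\le1$. The state of an LS is its own observed history, and different LS evolve independently.

Consider $S_j$ alone, and suppose that on stopping after $\tau\ge0$ searches we receive a further reward $M\prod_{l\le\tau}d_l$, where $M\ge0$. Let $\Phi_j(M)$ and $\Phi_j^*(M)$ be the suprema of the expected total reward over finite blind and informed stopping rules. These functions are convex and nondecreasing, and equal $M$ for $M\ge1$. Their right derivatives are therefore the distribution functions of random variables $Z_j$ and $Z_j^*$ in $[0,1]$, and

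$$\Phi_j(M)=\mathrm E[\max(Z_j,M)],\qquad \Phi^*_j(M)=\mathrm E[\max(Z^*_j,M)].$$

We take these variables to be independent for different $j$.

Lemma 6 is a version of Whittle's retirement formula [10]. Corollary 1 is the local approximation principle of Scully and Doval [8] and Chawla *et al.* [3]. We include proofs for the present setting. The new steps are the sharp comparison for a single LS in Lemma 8 and the example in Lemma 9.

*4.2.2. Derivation of the bound.*

**Lemma 6.** *With finitely many LS, $R=\mathrm E[\max_jZ_j]$ and $R^*=\mathrm E[\max_jZ_j^*]$.*

*Proof.* The same argument applies to both classes. First limit each LS to $k$ searches. Define $\Phi_j(z_j,M)$ and $Z_j(z_j)$ as above, starting from the state $z_j$. If $S_j$ can be searched, leading to the state $z'_j$, then

$$\Phi_j(z_j,M)=\max(M,\Psi_j(z_j,M)),\qquad \Psi_j(z_j,M)=\mathrm E[r+d\,\Phi_j(z'_j,M)].$$

Otherwise $Z_j(z_j)=0$. Let $U(z)=\mathrm E[\max_jZ_j(z_j)]$, and let $\bar Z_j$ be the largest of the variables other than $Z_j(z_j)$, or 0 if there are none. Searching $S_j$ and then receiving $U$ yields

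$$\mathrm E[\Psi_j(z_j,\bar Z_j)]\le\mathrm E[\Phi_j(z_j,\bar Z_j)]=U(z). \tag{6}$$

If $U(z)=0$, stopping attains $U(z)$. Otherwise choose $j$ to maximize the essential supremum $\nu$ of $Z_j(z_j)$, so that $\nu>0$. For $M<\nu$ we have $\Phi_j(z_j,M)>M$, and hence $\Psi_j=\Phi_j$. By continuity this also holds at $M=\nu$. As $\bar Z_j\le\nu$, there is equality in (6). Thus $U$ satisfies the optimality equation, and is the optimal reward by backward induction.

Now let $k\to\infty$. The optimal rewards converge to the untruncated one. The truncated functions increase to $\Phi_j$, uniformly by Dini's theorem. Replacing one variable $Z_j$ changes $\mathrm E[\max_jZ_j]$ by at most the uniform change in $\Phi_j$, so the formula holds in the limit. ∎

**Corollary 1.** *Let $0<\rho\le1$. If $\rho\Phi_j^*(M)\le\Phi_j(\rho M)$ for all $j$ and all $M\ge0$, then $\rho R^*\le R$.*

*Proof.* The hypothesis says that $\mathrm E[\max(\rho Z_j^*,m)]\le\mathrm E[\max(Z_j,m)]$ for all $m\ge0$. With finitely many LS, replace $\rho Z_j^*$ by $Z_j$ one index at a time, conditioning on the other variables, and apply Lemma 6. The general case follows because a finite policy uses only finitely many LS. ∎

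For $0<\beta<1$, $0\le m\le1$, and $k\ge0$, define

$$f_k(\beta,m)=(1-m)(\lambda\beta)^k+\delta m(\beta-\beta^k).$$

In the extremal example, the first term measures the cost of leaving a good LS after $k$ DCs. The second measures the cost of staying that long in a bad one. Note that

$$f_k-f_{k+1}=\beta^k\big[(1-m)\lambda^k(1-\lambda\beta)-\delta m(1-\beta)\big]. \tag{7}$$

This has the sign of $m_k-m$, where

$$m_k=\frac{\lambda^k(1-\lambda\beta)}{\lambda^k(1-\lambda\beta)+\delta(1-\beta)}.$$

The sequence $(m_k)$ decreases strictly to 0.

**Lemma 7.** *The maximum in (2) is attained, and*

$$g=\sup_{\beta,m}\ \inf_{k\ge1}f_k(\beta,m)\le\lambda.$$

*Moreover, $\min_{i\ge1}f_i(\beta,m_k)=f_k(\beta,m_k)=g_k(\beta)$ for every $k\ge1$.*

*Proof.* Fix $\beta$. By (7), the infimum equals $f_1$ for $m\in[m_1,1]$, and equals $f_k$ for $m\in[m_k,m_{k-1}]$ when $k\ge2$. It is linear on each of these intervals, and vanishes at $m=0$ and $m=1$. Its supremum over $m$ is therefore $\sup_{k\ge1}f_k(\beta,m_k)$. Substitution gives $f_k(\beta,m_k)=g_k(\beta)$. Also, $f_1\le\lambda$.

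Each $g_k$ is continuous on $[0,1]$, positive inside, and zero at the ends. Since $1-\lambda\beta-\mu\beta^k\le k(1-\beta)$, we have $g_k\le k\lambda^k$, which tends to 0. Hence the maximum is attained. ∎

**Lemma 8.** *Let $\rho=1-g$. Every LS in Model 5 satisfies $\rho\Phi^*_j(M)\le\Phi_j(\rho M)$ for all $M\ge0$.*

*Proof.* Stopping at once, or after a first search which finds nothing, gives the same multiple of the stopping reward in both problems. It is thus enough to compare rules which make the first search, conditional on its finding a DC. Put $\beta=e^{-\gamma t_{2j}}$. After removing a common factor, we may suppose that the first search also has discount factor $\beta$. Write

$$\xi=1-\alpha_j,\qquad \eta=1-\mu\alpha_j=\lambda+\mu\xi,\qquad K=\frac{\beta\mu\alpha_j}{1-\beta\eta}.$$

Here $K$ is the value of searching a good LS for ever. With stopping reward $M$, the blind rule which takes $k\ge1$ DCs earns

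$$(1-c_j)\beta^kM+c_j\big[K-(K-M)(\beta\eta)^k\big]. \tag{8}$$

*Case 1: $M\ge K$.* We have $\beta(\mu\alpha_j+\eta M)\le M$ and $\beta M\le M$. So further searches gain nothing, whether the LS is good or bad. The best informed reward is therefore (8) with $k=1$. This is affine in $M$ with a nonnegative constant term, which gives the required inequality.

*Case 2: $M<K$.* A finite informed rule stops after some number $n\ge1$ of DCs if they all fail. After a success, its continuation value is at most $K$. Since $\beta\alpha_j(\mu+\lambda K)=K(1-\beta\xi)$, its reward is at most

$$\begin{aligned}&\beta^n(1-c_j+c_j\xi^n)M+c_j\sum_{i=1}^n\beta^i\xi^{i-1}\alpha_j(\mu+\lambda K)\\&\qquad=(1-c_j)\beta^nM+c_j\big[K-(K-M)(\beta\xi)^n\big].\end{aligned} \tag{9}$$

We compare it with blind rules which take a multiple of $n$ DCs. Let

$$m=\frac{\rho M}{K},\qquad\tilde\beta=\beta^n,\qquad\tilde\xi=\xi^n,\qquad\tilde\eta=\lambda+\mu\tilde\xi.$$

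By convexity, $\eta^n\le\tilde\eta$. Evaluate (8) with $kn$ DCs and stopping reward $\rho M$, subtract $\rho$ times (9), and divide by $c_jK$. As $(1-c_j)/c_j\le\delta$, the result is at least

$$D_k=1-\rho-(1-m)(\tilde\beta\tilde\eta)^k+(\rho-m)\tilde\beta\tilde\xi-\delta m(\tilde\beta-\tilde\beta^k).$$

We must show that $\sup_{k\ge1}D_k\ge0$. Put $\Delta=1-\tilde\beta\tilde\xi$ and $\theta=\tilde\beta(1-\tilde\xi)/\Delta$. Then

$$0<\theta\le\tilde\beta,\qquad 1-\tilde\beta=\Delta(1-\theta),\qquad 1-\tilde\beta\tilde\eta=\Delta(1-\lambda\theta).$$

It follows that

$$D_1=(1-m)(1-\tilde\beta\tilde\eta)-(\rho-m)\Delta=\Delta\,[g-f_1(\theta,m)]$$

and

$$D_{k+1}-D_k=\Delta\tilde\beta^k\big[(1-m)\tilde\eta^k(1-\lambda\theta)-\delta m(1-\theta)\big].$$

Since $\tilde\beta\ge\theta$ and $\tilde\eta\ge\lambda$, comparison with (7) shows that

$$D_{k+1}-D_k\ge\Delta\,[f_k(\theta,m)-f_{k+1}(\theta,m)]$$

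whenever the right-hand side is nonnegative. The sequence $f_k(\theta,m)$, $k\ge1$, either decreases for ever or decreases until it reaches its minimum. Summing over this range and using Lemma 7, we obtain

$$\sup_{k\ge1}D_k\ge\Delta\Big[g-\inf_{k\ge1}f_k(\theta,m)\Big]\ge0.\qquad∎$$

**Lemma 9.** *For every $k\ge1$ and $\beta\in(0,1)$, there is an instance of Model 3 with $\alpha=1$ whose loss is at least $g_k(\beta)$.*

*Proof.* Let $\alpha=1$, $e^{-\gamma t_2}=\beta$, $m=m_k$, and $K=\beta\mu/(1-\lambda\beta)$. With $i$ DCs and stopping reward $mK$, expression (8) equals $KJ_i$, where

$$J_i=c\,[1-f_i(\beta,m)]+(1-c)\beta m.$$

By Lemma 7, the largest $J_i$ with $i\ge1$ is $J_k$. Since $m<m_0$, (7) gives $J_k\ge J_1>J_0=m$. Hence $\kappa=m/J_k$ lies in $(0,1)$.

Choose $t_1$ so that $\kappa\beta<e^{-\gamma t_1}<\beta$, which ensures that $t_1>t_2$. By continuity, there is a $p\in(0,1)$ for which

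$$\frac{pe^{-\gamma t_1}}{1-(1-p)e^{-\gamma t_1}}=\kappa\beta. \tag{10}$$

With stopping reward $mK$, the best blind rule which makes the first search earns

$$e^{-\gamma t_1}\big[(1-p)mK+pKJ_k/\beta\big]=mK.$$

Thus $\Phi_j(mK)=mK$, so $Z_j\le mK$ almost surely. Applying Lemma 6 to each finite set of LS gives $R\le mK$.

Now consider the informed policy which takes one DC from each new LS until one succeeds, and then stays in that LS. The left-hand side of (10) is the expected discount factor for obtaining a DC from a new LS. The reward $I$ of this policy therefore satisfies

$$I=\kappa\,[cK+(1-c)\beta I].$$

On the other hand, the definition of $\kappa$ gives

$$mK=\kappa\,[c(1-g_k(\beta))K+(1-c)\beta mK].$$

Comparing these linear equations, we find that $mK=(1-g_k(\beta))I$. Hence $R\le(1-g_k(\beta))R^*$. ∎

For example, take $c=\lambda=\frac12$, $k=1$, and $\beta=\frac23$. Then $m=K=\frac12$ and $\kappa=\frac67$, and we may choose $e^{-\gamma t_1}=\frac35$ and $p=\frac89$. The best cyclic policy earns $\frac14$, while the informed policy earns $\frac3{10}$.

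*4.2.3. Sharp bound.*

**Theorem 2.** *In every instance of Model 5, $R\ge(1-g)R^*$, with $g$ given by (2). For each $c$ and $\lambda$, equality holds in an instance of Model 3 with $\alpha=1$.*

*Proof.* The inequality follows from Corollary 1 and Lemma 8. For equality, apply Lemma 9 to a pair $(k,\beta)$ which attains the maximum in (2). ∎

The two worst-case losses are always of the same order.

**Corollary 2.** *We have*

$$\frac\ell4\le\frac{\ell}{(1+\sqrt{\mu\hat c}\,)^2}\le g\le\ell.$$

*In particular, $g\to\lambda$ as $c\to0$ with $\lambda$ fixed, and $g\to1-c$ as $\lambda\to1$ with $c$ fixed. If both parameters may vary, $R^*/R$ is unbounded in Model 3.*

*Proof.* Theorems 1 and 2 give $g\le\ell$. Also,

$$g_1(\beta)=\ell\Big(\frac1\beta+\frac{\mu\hat c}{1-\beta}\Big)^{-1},$$

and the expression in parentheses has minimum $(1+\sqrt{\mu\hat c})^2\le4$. In both limits $\mu\hat c\to0$, and the remaining statements follow. ∎

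The extra cost of starting a new LS is essential to the size of $g$.

**Corollary 3.** *If Model 3 is altered so that $t_1=t_2$ and $p=1$, the loss is at most $\lambda(1-c)/(1+\sqrt{c\mu})^2$. Thus, when $\lambda=1-c=\varepsilon$, it is at most $\varepsilon^2$, whereas $g\ge\varepsilon/8$.*

*Proof.* Let $\beta=e^{-\gamma t_2}$ and $s=(1-\beta)/(\alpha\beta)$. Taking one DC from each LS gives $R\ge c\mu/(s+c\mu)$. Under any informed policy, each DC has conditional success probability at most $c\alpha$ until a success occurs. The continuation value after that success is at most $K=\mu/(s+\mu)$. Hence

$$R^*\le\frac{c}{s+c}\,(\mu+\lambda K)=\frac{c\mu(1+s)}{(s+c)(s+\mu)}.$$

The loss is therefore at most $\lambda(1-c)s/[(s+1)(s+c\mu)]$, which is greatest at $s=\sqrt{c\mu}$. When $\lambda=1-c=\varepsilon$ we have $\ell\ge\varepsilon/2$, and Corollary 2 completes the proof. ∎

## 5. Conclusions

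We have measured how far trial results can improve the selection policies of [2]. Theorem 1 covers both of the models solved there, as well as deadlines, obsolescence, and constraints on the order of work. For instance, if $c=0.9$ and $\lambda=0.5$, no use of success or failure reports can raise the optimal expected reward by more than 10%.

Theorem 2 gives the exact limit for the cyclic policy. It also shows that the identical LS of Model 3 are already the worst case within Model 5. Feedback can be worth an arbitrarily large factor when good LS are rare and later drugs retain most of their value.

The extremal examples assume immediate reporting and $\alpha=1$. We have not determined the worst loss for a prescribed delay, for a prescribed $\alpha<1$, or for Model 2 alone. Our bounds do not cover trials which reveal the cause of a failure, or the profitability index and internal rate of return criteria of [11].
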